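# Dual Momentum: The Limits of Acceleration in Federated Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can run mirror descent by accumulating client updates in a dual variable and broadcasting its image under the inverse mirror map. Momentum is then added to the dual variable, as in FedDuA. For a quadratic mirror map, this format contains Nesterov's method and attains error $O(1/T^2)$ in $T$ rounds. We prove that in general almost all of this acceleration is lost. For every $\varepsilon>0$, there is a coordinate-wise mirror map of fixed, finite condition number for which no method of this format beats $T^{-1-\varepsilon}$ on smooth convex objectives. For the elastic-net mirror map, the optimal rate is $T^{-1-o(1)}$, essentially that of mirror descent without momentum. These bounds allow unlimited memory, adaptive coefficients of either sign, randomization and arbitrary outputs. Conversely, power-law momentum improves polynomially on $1/T$ for every mirror map of finite condition number. The optimal exponent is therefore strictly between one and two for large condition numbers, and tends to one.

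## 1 Introduction

In federated learning (FL), clients train a shared model on their own data and a server combines their updates (McMahan et al., 2017). Since clients have few resources, much work tries to save communication rounds by improving only the server. Examples are adaptive server optimizers (Reddi et al., 2021) and extrapolation (Jhunjhunwala et al., 2023).

Takakura et al. (2025) unified these ideas in FedDuA, a server-side mirror descent with a general distance-generating function $\psi$. They proved that its step is minimax optimal for a single round, and extended the step size to momentum applied to the dual variable. Their convergence proof treats the update without momentum. It leaves open what momentum can achieve over many rounds.

The question is not specific to FL. Classical accelerated mirror descent evaluates gradients at *primal averages* of mirror iterates (Nesterov, 2005; Tseng, 2008). Such averages can destroy the structure, such as sparsity, for which the mirror map was chosen (Yuan et al., 2021). Momentum in the dual space keeps every iterate in the image of the thresholding map, and is used for sparse training (Bungert et al., 2022). It accelerates fully when $\psi$ is quadratic, and also for every $\psi$ when the objective is a consistent least-squares loss. This leads to our question:

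*Can momentum in the dual space accelerate mirror descent on all smooth convex objectives?*

We show that it cannot, apart from a gain in the exponent that vanishes as the condition number $\chi$ of $\psi$ grows.

**Main contributions**

- We define dual-momentum rules. They include FedDuA with a fixed mirror map, and every rule with finite worst-case value under its minimax criterion (Proposition 2).
- We prove a lower bound $\Omega(T^{-1-\varepsilon})$, with $\varepsilon=O(\log\log\chi/\log\chi)$, for all such rules and an explicit coordinate-wise $\psi$ (Theorem 3). It holds for identical clients and any number of local steps. For the elastic net, it determines the optimal exponent (Corollary 4).
- We give a dual-momentum rule with rate $\tilde O(T^{-1-\gamma})$ for every $\gamma<\frac2\pi\arctan\chi^{-1/2}$ (Theorem 5). No continuity of the Hessian of $\psi$ is needed.

To our knowledge, the best earlier bounds for this class were the generic $\Omega(1/T^2)$ and $O(1/T)$.

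**Table 1.** Dependence of the worst-case error on $T$, with one local step.

| Server update | Setting | Rate |
|---|---|---|
| No momentum | any strongly convex $\psi$ | $O(T^{-1})$ |
| Primal averaging | any strongly convex $\psi$ | $O(T^{-2})$ |
| Dual momentum | quadratic $\psi$, or least squares | $O(T^{-2})$ |
| Dual momentum (Corollary 4) | elastic net | $T^{-1-o(1)}$, optimal |
| Dual momentum (Corollary 6) | large condition number $\chi$ | exponent between $1+\Omega(\chi^{-1/2})$ and $1+O\big(\frac{\log\log\chi}{\log\chi}\big)$ |

### 1.1 Other Related Work

**Mirror Descent.** The linearized Bregman method is mirror descent with the elastic net (Yin et al., 2008). Huang et al. (2013) accelerated it for linear constraints by applying Nesterov's method to the dual problem. Xu and Chen (2026) accelerate mirror descent under a compatibility condition on the geometry. Kunstner et al. (2026) analyze Polyak steps defined by Bregman projections, and Deng et al. (2024) accelerate Polyak steps through primal averaging.

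**Lower Bounds.** The closest result is that of Dragomir et al. (2022), who rule out acceleration when the objective is only smooth *relative* to $\psi$. Our objectives are smooth, and our mirror maps strongly convex, in the Euclidean norm. Acceleration is thus available on our instances, and the form of the update is what prevents it. Novoselov et al. (2026) give lower bounds for unrestricted federated algorithms under interpolation. We borrow the smoothed maximum of staggered terms from Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015), and the zero-chain viewpoint from Carmon et al. (2020). The new ingredient is a recursion driven by the thresholds of the mirror map.

**Long Memory.** Yarotsky (2025) used momentum with power-law memory to accelerate stochastic gradient descent on quadratics. Our upper bound uses the same kind of memory. Its proof is a multiplier argument in the tradition of Zames and Falb (1968) and Lessard et al. (2016).

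**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\psi^*$ for the convex conjugate. Soft thresholding is $\operatorname{soft}_\kappa(a)=\operatorname{sign}(a)\max\{|a|-\kappa,0\}$.

## 2 Problem Formulations and Preliminaries

The goal is to minimize $F=\frac1M\sum_{i=1}^MF_i$ on $\mathbb R^d$. Each $F_i$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz. We assume that $F$ has a minimizer $w^*$.

**Local training.** In round $t=0,\dots,T-1$, the server broadcasts $w_t$. Client $i$ takes $\tau$ full-batch gradient steps of size $\eta_l$ and returns its displacement $\Delta_i^t$. It may also report $F_i(w_t)$. The average displacement is $\bar\Delta_t$. For $\tau=1$, this is a first-order oracle for $F$.

**Mirror maps.** The function $\psi:\mathbb R^d\to\mathbb R$ is 1-strongly convex. It has *condition number at most $\chi$* if it is also $\chi$-smooth. The server holds a dual variable $\theta_t$ and sets $w_t=\nabla\psi^*(\theta_t)$. The Bregman divergence is
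$$D_\psi(u\mid w_t)=\psi(u)-\psi(w_t)-\langle\theta_t,u-w_t\rangle .$$
Throughout, $D$ is an upper bound on $D_\psi(w^*\mid w_0)$.

**FedDuA.** Let $m_t=\frac1{2M}\sum_i\|\Delta_i^t\|^2$. The approximate projection condition (A.P.C.) of Takakura et al. (2025) says that $\langle\bar\Delta_t,w^*-w_t\rangle\ge m_t$. FedDuA updates $\theta_{t+1}=\theta_t+\eta_g^tv_t$, where $v_t$ is $\bar\Delta_t$ or a moving average of past updates. When $v_t=\bar\Delta_t$, its step minimizes the largest value of $D_\psi(u\mid w_{t+1})-D_\psi(u\mid w_t)$ over all $u$ allowed by A.P.C.

**Known rates.** Let $\tau=1$. Mirror descent with step $1/L$ has error at most $LD/T$, and primal averaging gives $O(LD/T^2)$ (Nesterov, 2005).

Least squares is special. If $F(w)=\frac12\|A(w-w^*)\|^2$, the function $z\mapsto\psi^*(\theta_0+A^\top z)-\langle Aw^*,z\rangle$ is convex and $L$-smooth, with initial gap at most $D$. Its squared gradient norm equals $2F(w)$. The gradient-norm method of Kim and Fessler (2021) then gives error $O(LD/T^2)$ with dual updates alone. A hard instance therefore needs both $F$ and $\psi$ to be non-quadratic.

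## 3 Generalized Formulation and Proposed Method

**Dual-momentum formulation.** We allow the server to combine past updates in any way, provided that it does so in the dual space.

**Definition 1.** A server rule is a *dual-momentum rule* for $\psi$ if every broadcast model is $w_t=\nabla\psi^*(\theta_t)$ with
$$\theta_t\in\theta_0+\operatorname{span}\{\Delta_i^s:\ s<t,\ 1\le i\le M\}.$$
The coefficients and the final output $\hat w$ may depend arbitrarily on the replies received, on the problem parameters and on a random seed.

This covers heavy-ball and Nesterov momentum on $\theta$, Polyak steps, restarts and Anderson mixing of dual variables. The output is unrestricted, so it may be a primal average.

The minimax criterion of FedDuA forces this format, even if the server uses all past rounds.

**Proposition 2.** *Let $\psi$ be differentiable, and suppose that*
$$H_t=\{u:\langle\bar\Delta_s,u-w_s\rangle\ge m_s\text{ for all }s\le t\}$$
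*is nonempty. If a rule chooses every $w_{t+1}$ so that*
$$\sup_{u\in H_t}\big[D_\psi(u\mid w_{t+1})-D_\psi(u\mid w_t)\big]<\infty,$$
*then it is a dual-momentum rule.*

The proof is in Appendix A.

**Proposed method.** Algorithm 1 is a dual-momentum rule whose memory decays as a power of the lag. For $0<\gamma<1/2$, define $k_n$ by $\sum_{n\ge0}k_nz^n=(1-z)^{-\gamma}$. Equivalently, $k_0=1$ and $k_n=k_{n-1}(n-1+\gamma)/n$.

> **Algorithm 1: Power-law dual momentum** ($\tau=1$)
>
> **Input:** $\theta_0$, exponent $\gamma$, step $\eta_g$, regularization $\lambda$, stage length $N$, number of stages $R$.
>
> Set $\vartheta_0=\theta_0$ and repeat the following stage $R$ times.
> 1. For $t=0,\dots,N$, broadcast $x_t=\nabla\psi^*(\vartheta_t)$, receive $\bar\Delta$ and $F(x_t)$, and set
> $$g_t=-\bar\Delta/\eta_l+\lambda(\vartheta_t-\theta_0),\qquad \vartheta_{t+1}=\vartheta_t-\eta_g\sum_{s=0}^tk_{t-s}\,g_s .$$
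> 2. Choose $t\in\{1,\dots,N\}$ minimizing $F(x_t)+\lambda D_\psi(x_t\mid w_0)$, and reset $\vartheta_0\leftarrow\vartheta_t$.
>
> **Output:** $\hat w=\nabla\psi^*(\vartheta_0)$.

## 4 Theoretical Analysis

### 4.1 Minimax Lower Bound

For $1\le\chi<\infty$, define $\psi_\chi(w)=\sum_{n=1}^d\varrho_\chi(w_n)$, where $\varrho_\chi(0)=0$ and
$$\varrho_\chi'(x)=\begin{cases}\chi x,&|x|\le1/\chi,\\ x+(1-1/\chi)\operatorname{sign}(x),&|x|>1/\chi.\end{cases}$$
This function has condition number $\chi$. It is a smoothed version of the elastic net $\psi_\infty(w)=\frac12\|w\|^2+\|w\|_1$. For all $\chi\in[1,\infty]$,
$$\psi_\chi\le\psi_\infty,\qquad \|\nabla\psi_\chi^*(\theta)-\operatorname{soft}_1(\theta)\|_\infty\le1/\chi. \tag{1}$$
We start from $\theta_0=w_0=0$.

**Theorem 3 (Lower Bound).** *Let $b\ge1$ be an integer, and let*
$$\varepsilon_b=\frac{\log_2\big(10^4(b+5)\big)}b,\qquad 100(b+5)2^b\le\chi\le\infty .$$
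*Fix $T,\tau\ge1$ and $L,\eta_l>0$, and put $\tilde L=\min\{L,1/(\eta_l\tau)\}$. There exist a dimension $d$, a number $D>0$ and convex $\tilde L$-smooth functions $F_+,F_-\ge0$ on $\mathbb R^d$ with the following properties.*

1. *Each $F_\pm$ vanishes at a point $w^*_\pm$ with $D_{\psi_\chi}(w_\pm^*\mid0)\le D$.*
2. *For $T$ rounds, every dual-momentum rule for $\psi_\chi$ receives the same replies whether all clients hold $F_+$ or all hold $F_-$.*
3. *For every $w\in\mathbb R^d$,*
$$\frac{F_+(w)+F_-(w)}2\ \ge\ 2^{-b(3+2\varepsilon_b)}\,\frac{\tilde LD}{T^{1+\varepsilon_b}}. \tag{2}$$

*Consequently, every dual-momentum rule has expected error at least the right side of (2) on one of the two instances. For fixed $b$, both $d$ and $D$ are polynomial in $T$.*

The proof is in Appendix B. Since $\varepsilon_b\to0$, every $\varepsilon>0$ is reached with a condition number that does not depend on $T$.

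The clients are identical and A.P.C. holds, so heterogeneity plays no role. In the regime $\eta_l\le1/(6\tau L)$ analyzed by Takakura et al. (2025), we have $\tilde L=L$. By Proposition 2, the bound applies to every rule that is minimax optimal round by round in their sense.

**Corollary 4.** *Let $\tau=1$ and $\eta_l\le1/L$. For the elastic net, the best worst-case value of $\mathbb E[F(\hat w)-F(w^*)]/(LD)$ among dual-momentum rules lies between*
$$\frac1T\exp\!\Big(-O\big(\sqrt{\log T\log\log T}\big)\Big)\qquad\text{and}\qquad\frac1T .$$

The proof is in Appendix C.

Informally, the hard objective is a smoothed maximum of $B$ staggered terms, which we call rungs. A rung is revealed only after the previous one has been pushed down. Pushing it down activates smaller copies of the same problem, which hold it up until they are solved. The copies have geometrically increasing weights.

A primal step could lower the rung by moving the heaviest copy slightly, without activating anything. A dual step cannot, because the thresholds make the lighter copies move first. Each level of the recursion thus multiplies the number of rounds by $B$, but multiplies the ratio of $LD$ to the error by only $O(B\log B)$.

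### 4.2 Convergence Analysis

For finite $\chi$, the positive $\varepsilon_b$ in Theorem 3 cannot be replaced by zero.

**Theorem 5 (Upper Bound).** *Let $\tau=1$, let $\psi$ have condition number at most $\chi<\infty$, and let*
$$0<\gamma<\gamma_\chi:=\frac2\pi\arctan\frac1{\sqrt\chi}.$$
*There are constants $C,T_0$, depending only on $(\chi,\gamma)$, such that for $T\ge T_0$, Algorithm 1 uses at most $T$ rounds and satisfies*
$$F(\hat w)-F(w^*)\le C\,LD\Big(\frac{\log T}T\Big)^{1+\gamma}.$$
*Its parameters depend only on $\chi,\gamma,L,T$.*

The proof is in Appendix D.

#### 4.2.1 The Optimal Exponent

Let $\tau=1$ and $\eta_l\le1/L$. Define $\alpha(\chi)$ as the supremum of all $\alpha$ for which dual-momentum rules can guarantee expected error $C(\chi,\alpha)LD/T^\alpha$. The guarantee must hold in every dimension and for every $\psi$ of condition number at most $\chi$.

**Corollary 6.** *As $\chi\to\infty$,*
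$$1+\frac2\pi\arctan\frac1{\sqrt\chi}\ \le\ \alpha(\chi)\ \le\ 1+O\Big(\frac{\log\log\chi}{\log\chi}\Big).$$

The proof is in Appendix C. With primal averaging, the exponent is $2$ for every $\chi$.

## 5 Conclusion

With a quadratic mirror map, primal and dual momentum are the same operation. With a general one, they can differ by almost a factor of $T$ in the error. For the elastic net, no dual momentum improves the exponent of plain mirror descent. For finite condition numbers, long memory always gives a polynomial gain, but the best possible gain in the exponent tends to zero. A server that is to accelerate for every mirror map must therefore leave the dual format, for instance by broadcasting primal averages. In doing so it gives up round-by-round minimax optimality.

## A Proof for Proposition 2

Put $\theta_t=\nabla\psi(w_t)$. The difference $D_\psi(u\mid w_{t+1})-D_\psi(u\mid w_t)$ is affine in $u$, with slope $\theta_t-\theta_{t+1}$. By linear programming duality, it is bounded above on the nonempty polyhedron $H_t$ only if $\theta_{t+1}-\theta_t$ is a nonnegative combination of $\bar\Delta_0,\dots,\bar\Delta_t$. Summing over rounds gives Definition 1. ∎

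## B Proof for Theorem 3

### B.1 Construction

Set $B=2^b$, $I=b+5$, $k=1+\lceil\log_BT\rceil$ and
$$\zeta=\frac1{4B},\qquad\beta=\frac1{60BI},\qquad q_i=2^{i-I-1},\qquad\kappa_i=10i\qquad(1\le i\le I).$$
We will use
$$\tfrac12\le\textstyle\sum_iq_i<1,\qquad q_I=\tfrac12,\qquad 4q_1=\tfrac1{8B},\qquad \beta B=\tfrac1{6\kappa_I},\qquad \kappa_I\ge60 .$$

**The tree.** The root $o$ has height $k$. A node $v$ of height $n\ge1$ has $B$ *rungs* $e=(v,j)$, for $j=0,\dots,B-1$. Each rung has $I$ child nodes $c=(e,i)$ of height $n-1$. Nodes of height zero are leaves.

Starting from $\omega_o=1$ and $\sigma_o=0$, define weights, thresholds and *dates* by
$$\omega_c=\beta q_i\,\omega_v,\qquad\kappa_c=\kappa_i,\qquad\sigma_c=\sigma_e=\sigma_v+jB^{n-1}.$$
All rungs below a node $v$ of height $n$ have dates in $[\sigma_v,\sigma_v+B^n)$.

**The objective on the tree.** Attach a real variable $S_v$ to each node. Let $h(r)=\sqrt{1+r^2}$, which is convex, 1-Lipschitz and 1-smooth. Set $\Phi_v=0$ at the leaves. For a rung $e=(v,j)$, define
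$$\delta_e=\sum_iq_iS_{(e,i)},\qquad r_e=S_v-\delta_e,\qquad J_e=15\sum_iq_i\Phi_{(e,i)} .$$
For a non-leaf node, define
$$\Phi_v=\max_{p\ge0,\ \sum_jp_j\le1}\ \sum_{e=(v,j)}\Big[p_j\Big(h(r_e)-2-\frac jB\Big)-\frac\zeta2p_j^2+\Big(2p_j-\frac{p_j^2}2\Big)J_e\Big]. \tag{3}$$
By induction, $\Phi_v$ is nonnegative and convex. The maximand is strictly concave in $p$, so the maximizer $p^*$ is unique. Taking $p$ to be a unit vector shows that every rung $e$ of $v$ satisfies
$$\Phi_v\ge|r_e|+J_e-\tfrac72 . \tag{4}$$

### B.2 Smoothness

For a perturbation $y$ of the variables in the subtree of $v$, let $\|y\|_v^2=\sum_u(\omega_u/\omega_v)y_u^2$. For a rung $e$, let $\|y\|_e^2=\sum_iq_i\|y\|_{(e,i)}^2$. Then
$$\|y\|_v^2=y_v^2+\beta\sum_{e=(v,j)}\|y\|_e^2 .$$

**Lemma 7.** *Let $v$ have height $n$, and put $L_n=B(10^4BI)^n$ and $G_n=(24/\beta)^n$. Then $\Phi_v$ is $L_n$-smooth for $\|\cdot\|_v$, and $|\partial\Phi_v/\partial S_u|\le G_n\,\omega_u/\omega_v$ for every $u$ in its subtree. If $n\ge1$, then*
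$$\nabla\Phi_v=\sum_{e=(v,j)}\Big[p_j^*\,h'(r_e)\nabla r_e+\Big(2p_j^*-\frac{(p_j^*)^2}2\Big)\nabla J_e\Big]. \tag{5}$$

*Proof.* The case $n=0$ is trivial. Let $n\ge1$ and $K=15L_{n-1}$. By induction, $J_e$ is nonnegative and $K$-smooth for $\|\cdot\|_e$. Hence
$$|\langle\nabla J_e,y\rangle|\le\sqrt{2KJ_e}\,\|y\|_e .$$
Write $\Psi(p,S)$ for the maximand in (3), and put $\rho_e=\langle\nabla r_e,y\rangle$. Three estimates hold for every feasible $p$.

First, smoothness of $h$ and $J_e$ gives
$$\Psi(p,S+y)\le\Psi(p,S)+\langle\nabla_S\Psi(p,S),y\rangle+\sum_e\Big[\frac{\rho_e^2}2+\frac{3K}4\|y\|_e^2\Big].$$
Second, strong concavity in $p$ gives
$$\Psi(p,S)\le\Phi_v(S)-\frac12\sum_e(\zeta+J_e)(p_j-p_j^*)^2 .$$
Third, Young's inequality gives
$$\begin{aligned}\langle\nabla_S\Psi(p,S)-\nabla_S\Psi(p^*,S),y\rangle&\le\sum_e|p_j-p_j^*|\Big(|\rho_e|+2\sqrt{2KJ_e}\,\|y\|_e\Big)\\&\le\sum_e\Big[\frac{\zeta+J_e}2(p_j-p_j^*)^2+\frac{\rho_e^2}{2\zeta}+4K\|y\|_e^2\Big].\end{aligned}$$

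Add these estimates and maximize over $p$. Using $\rho_e^2\le2y_v^2+2\|y\|_e^2$ and $1+1/\zeta\le5B$, we obtain
$$\begin{aligned}\Phi_v(S+y)-\Phi_v(S)-\langle\nabla_S\Psi(p^*,S),y\rangle&\le5B^2y_v^2+(5B+72L_{n-1})\sum_e\|y\|_e^2\\&\le\frac{77L_{n-1}}\beta\|y\|_v^2\ \le\ \frac{L_n}2\|y\|_v^2 .\end{aligned}$$
A convex function with such an upper bound at every point is $L_n$-smooth, and its gradient is $\nabla_S\Psi(p^*,S)$. This proves (5).

Finally, (5) gives $|\partial\Phi_v/\partial S_v|\le1$. For $u$ in the subtree of $c=(e,i)$, it gives
$$\Big|\frac{\partial\Phi_v}{\partial S_u}\Big|\le q_i\Big(\mathbf 1_{u=c}+\frac{45}2G_{n-1}\frac{\omega_u}{\omega_c}\Big)\le24q_iG_{n-1}\frac{\omega_u}{\omega_c}=G_n\frac{\omega_u}{\omega_v}.\qquad∎$$

### B.3 Admissible Points

From now on, $S_o=5$. Given a real number $\mu_e$ for each rung, define for every non-root node $c=(e,i)$
$$\ell_c=\beta\sum_j\mu_{(c,j)},\qquad a_c=\mu_e-\ell_c ,$$
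with $\ell_c=0$ at the leaves. We call $S$ *$t$-admissible* if the $\mu_e$ can be chosen so that
$$\mu_e=0\ \text{ whenever }\sigma_e\ge t,\qquad |S_c-\operatorname{soft}_{\kappa_c}(a_c)|\le\zeta\ \text{ for all }c\ne o. \tag{6}$$
Section B.4 shows that all points visited in round $t$ are $t$-admissible. In the next three lemmas, $S$ and $\mu$ satisfy (6).

The first lemma controls large dual steps.

**Lemma 8.** *Every non-root node $v$ satisfies $|\ell_v|\le1+\frac18(|S_v|+\Phi_v)$.*

*Proof.* This is clear at the leaves. Assume it for the children of $v$, fix a rung $e$ of $v$, and let $c=(e,i)$.

By (6), $|S_c|\le|\mu_e|+|\ell_c|+1$. Inserting this in the induction hypothesis gives $|\ell_c|\le\frac97+\frac17(|\mu_e|+\Phi_c)$. Since $|S_c-a_c|\le\kappa_I+1$, it follows that
$$|S_c-\mu_e|\le\kappa_I+3+\tfrac17(|\mu_e|+\Phi_c).$$
Multiply by $q_i$ and sum over $i$. Using $\frac12\le\sum_iq_i<1$ and then (4), we get
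$$\tfrac37|\mu_e|\le|\delta_e|+J_e+\kappa_I+3\le|S_v|+\Phi_v+\kappa_I+7 .$$
Summing over the $B$ rungs, and using $3\beta B=1/(2\kappa_I)$, gives
$$|\ell_v|\le\frac{|S_v|+\Phi_v+\kappa_I+7}{2\kappa_I}\le1+\frac{|S_v|+\Phi_v}8 .\qquad∎$$

The second lemma is where the thresholds matter. It says that unsolved children compensate for any lowering of their rung.

**Lemma 9.** *If every child $c$ of a rung $e$ satisfies $|S_c|\le\Phi_c+4$, then $|\delta_e|\le J_e+\frac3{8B}$.*

*Proof.* Index the children by $i$. We claim that for $i\ge2$,
$$|S_i|\le5(\Phi_i+\Phi_{i-1})+\zeta. \tag{7}$$
If $\Phi_i+\Phi_{i-1}\ge1$, this follows from $|S_i|\le\Phi_i+4$.

Otherwise, $|S_i|,|S_{i-1}|\le5$, so Lemma 8 gives $|\ell_i|,|\ell_{i-1}|\le2$. By (6), $|a_{i-1}|\le\kappa_{i-1}+6$. Since $a_i=a_{i-1}+\ell_{i-1}-\ell_i$, we have
$$|a_i|\le\kappa_{i-1}+10=\kappa_i .$$
Hence $\operatorname{soft}_{\kappa_i}(a_i)=0$ and $|S_i|\le\zeta$, which proves (7).

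Now use (7), the bound $|S_1|\le\Phi_1+4$ and $q_i=2q_{i-1}$:
$$|\delta_e|\le\sum_iq_i|S_i|\le15\sum_iq_i\Phi_i+4q_1+\zeta=J_e+\frac3{8B}.\qquad∎$$

Call a node $v$ of height $n$ *current* if $\sigma_v\le t<\sigma_v+B^n$.

**Lemma 10.** *Every current node $v$ has the following properties.*

- *(a) $|S_v|\le\Phi_v+4$.*
- *(b) If $v$ is not a leaf, the maximizer in (3) has $p_j^*=0$ whenever $\sigma_{(v,j)}>t$.*
- *(c) $\nabla\Phi_v\in\operatorname{span}\{\nabla r_e:\sigma_e\le t\}$.*

*Proof.* We use induction on the height. If $v$ is a current leaf, its parent rung has date $t$. Then $a_v=0$ and $|S_v|\le\zeta$, which gives (a). Also $\nabla\Phi_v=0$.

If $v$ is not a leaf, exactly one of its rungs, say $e=(v,j)$, has current children. By induction and Lemma 9,
$$|\delta_e|\le J_e+\frac3{8B}. \tag{8}$$
Together with (4), this gives $\Phi_v\ge|S_v|-\frac3{8B}-\frac72$, and hence (a).

The rungs of $v$ with date above $t$ are the rungs $e'=(v,j')$ with $j'>j$. All multipliers $\mu$ at or below such a rung vanish. Thus $|S_c|\le\zeta$ at every node below $e'$, and $|\delta_{e'}|\le\zeta$. Every rung strictly below $e'$ has $|r|\le2\zeta$, and therefore $h(r)<2$. Working upward from the leaves in (3), we find $\Phi_c=0$ at every node below $e'$. So $J_{e'}=0$.

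At every feasible $p$, inequality (8) and the Lipschitz property of $h$ now give
$$\frac{\partial\Psi}{\partial p_j}\ge h(r_e)-2-\frac jB-\zeta+J_e\ge h(S_v)-2-\frac jB-\frac5{8B},$$
$$\frac{\partial\Psi}{\partial p_{j'}}\le h(S_v)+\zeta-2-\frac{j+1}B=h(S_v)-2-\frac jB-\frac6{8B}.$$
Moving mass from $j'$ to $j$ would strictly increase $\Psi$. Hence $p_{j'}^*=0$, proving (b).

For (c), apply (5). Rungs with index above $j$ contribute nothing. Rungs with index below $j$, and all rungs beneath them, have dates less than $t$. The rung $e$ has date at most $t$, and its children satisfy (c) by induction. ∎

### B.4 The Federated Instance

**Embedding.** Let $D=(2^I/\beta)^k$. Give each non-root node $c$ its own block of $D\omega_c\kappa_c^2$ coordinates; this number is a positive integer. The total dimension is at most $D\kappa_I^2$, so $d$ and $D$ are polynomial in $T$ for fixed $b$.

For $w\in\mathbb R^d$, let $S_c(w)$ be $\kappa_c$ times the mean of $w$ on block $c$, and keep $S_o=5$. Define
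$$F_+(w)=\frac{\tilde LD}{L_k}\,\Phi_o(S(w)).$$
By Jensen's inequality, $D\sum_{c\ne o}\omega_c\big(S_c(w)-S_c(w')\big)^2\le\|w-w'\|^2$. Lemma 7 therefore shows that $F_+$ is $\tilde L$-smooth.

Let $e^\star=(o,B-1)$. Let $\mathcal R$ be the reflection that negates the blocks of all nodes below $e^\star$, and set $F_-(w)=F_+(\mathcal Rw)$.

**Property 1.** Let $S_c^*=5\cdot2^m$ if $c$ has depth $m$ and is reached from the root using only the child index $I$. Let $S_c^*=0$ at all other non-root nodes. Since $q_I=1/2$, every $r_e$ vanishes, and so every $\Phi_v$ vanishes.

Let $w_+^*$ equal $S_c^*/\kappa_c$ on block $c$, and let $w_-^*=\mathcal Rw_+^*$. At depth $m$ there are $B^m$ nonzero nodes, each of weight $(\beta/2)^m$. By (1),
$$\psi_\chi(w_\pm^*)\le D\sum_{c\ne o}\omega_c\Big(\frac{(S_c^*)^2}2+\kappa_cS_c^*\Big)\le D\sum_{m\ge1}\Big[\frac{25}2(2\beta B)^m+5\kappa_I(\beta B)^m\Big]\le D .$$
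The last step uses $\beta B=1/(6\kappa_I)\le1/360$.

**Property 2.** For a rung $e=(v,j)$, let $\xi_e=-D\beta\omega_v\nabla_wr_e$. This vector equals $1/\kappa_c$ on the block of each child $c$ of $e$. It equals $-\beta/\kappa_v$ on the block of $v$ if $v\ne o$, and is zero elsewhere. Let
$$E_t=\operatorname{span}\{\xi_e:\sigma_e<t\},\qquad E_0=\{0\}.$$
Fix the random seed. We prove by induction on $t<T$ that $\theta_t\in E_t$ and that the replies in the two instances agree.

Write $\theta_t=\sum_e\mu_e\xi_e$, with $\mu_e=0$ for $\sigma_e\ge t$. On block $c$, this vector equals $a_c/\kappa_c$. By (1) and the assumption on $\chi$,
$$|S_c(w_t)-\operatorname{soft}_{\kappa_c}(a_c)|\le\frac{\kappa_I}\chi\le\frac{0.1}B .$$
By Lemma 7, one local gradient step on either $F_\pm$, from any point, changes each $S_c$ by at most $\eta_l\tilde LG_k/L_k$. Since $\eta_l\tau\tilde L\le1$, all $\tau$ steps together change it by at most
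$$\frac{G_k}{L_k}=\frac{0.144^k}B\le\frac{0.144}B .$$
As $0.244/B<\zeta$, every local iterate $w$ in round $t$ is $t$-admissible.

The root is current, because $t<T\le B^{k-1}$. Lemma 10(c) gives $\nabla F_+(w)\in E_{t+1}$.

Moreover, $\sigma_{e^\star}\ge B^{k-1}>t$. All multipliers at or below $e^\star$ vanish, so $\mathcal Rw$ is also $t$-admissible. By Lemma 10(b), the root maximizer has $p_{B-1}^*=0$ at both $w$ and $\mathcal Rw$. The other terms of (3) do not involve the reflected blocks. Therefore (3) and (5) give
$$F_-(w)=F_+(w),\qquad\nabla F_-(w)=\nabla F_+(w).$$
The two local trajectories thus coincide, and every displacement lies in $E_{t+1}$. Definition 1 gives $\theta_{t+1}\in E_{t+1}$, which completes the induction.

**Property 3.** Apply (4) to $e^\star$. For every $w$,
$$\frac{\Phi_o(S(w))+\Phi_o(S(\mathcal Rw))}2\ge\frac{|5-\delta_{e^\star}|+|5+\delta_{e^\star}|}2-\frac72\ge\frac32 .$$
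Since $B^{\varepsilon_b}=10^4I$ and $B^k\le B^2T$,
$$L_k=B\cdot B^{k(1+\varepsilon_b)}\le B^{3+2\varepsilon_b}\,T^{1+\varepsilon_b}.$$
This proves (2). For each seed, the output is the same in both instances. Taking expectations in (2) gives the final claim. ∎

## C Proofs for Corollaries 4 and 6

**Corollary 4.** Apply Theorem 3 with $\chi=\infty$ and $b=\lceil\sqrt{\log T\log\log T}\rceil$. The logarithm of $2^{b(3+2\varepsilon_b)}T^{\varepsilon_b}$ is $O\big(b+\frac{\log b}b\log T\big)$, which gives the lower bound.

For the upper bound, take $\theta_{t+1}=\theta_t-\nabla F(w_t)/L$. Convexity and smoothness of $F$, and strong convexity of $\psi$, give the standard inequality
$$F(w_{t+1})-F(u)\le L\big[D_\psi(u\mid w_t)-D_\psi(u\mid w_{t+1})\big].$$
Taking $u=w_t$ shows that $F(w_t)$ is nonincreasing. Taking $u=w^*$ and summing gives $F(w_T)-F(w^*)\le LD/T$. ∎

**Corollary 6.** The left inequality follows from Theorem 5, with output $w_0$ for $T<T_0$. For the right inequality, take the largest $b$ with $100(b+5)2^b\le\chi$. Then $b=(1+o(1))\log_2\chi$, and Theorem 3 gives $\alpha(\chi)\le1+\varepsilon_b$. ∎

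## D Proof for Theorem 5

Constants denoted by $C$ or $C_1$ depend only on $(\chi,\gamma)$. Put
$$f=F+\lambda D_\psi(\cdot\mid w_0),\qquad c=\sin\big(\pi(\gamma_\chi-\gamma)\big)>0,\qquad\eta_g=\frac c{2L}.$$
We will choose $0<\lambda\le L/\chi$. Then $f$ is $\lambda$-strongly convex and $2L$-smooth, and $g_t=\nabla f(x_t)$. Let $x^*$ minimize $f$.

Consider one stage, and put $\phi_t=f(x_t)-f(x^*)\ge0$. For the analysis only, redefine $g_t=0$ for $t\ge N$ and continue the recursion forever. This leaves $x_0,\dots,x_N$ unchanged. Let
$$v_t=\vartheta_{t+1}-\vartheta_t,\qquad d_t=x_{t+1}-x_t .$$
Both sequences are bounded.

Fix a real $n\ge2$ and put $r=1-1/n$. For sequences of vectors, write $\langle a,a'\rangle_r=\sum_{t\ge0}r^t\langle a_t,a_t'\rangle$. By Parseval's identity, this is the $L^2$ inner product of the generating functions $\hat a(z)=\sum_ta_tz^t$ on the circle $|z|=\sqrt r$, with normalized measure. The update rule reads
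$$-\eta_g\,\hat g=(1-z)^\gamma\,\hat v. \tag{9}$$
Define
$$P=\frac{\|v\|_r\|d\|_r}{\eta_g},\qquad\bar\phi=\frac1n\sum_{t<N}r^t\phi_{t+1}.$$
Since $\|d_t\|\le\|v_t\|\le\chi\|d_t\|$, we have
$$L\|d\|_r^2\le\frac c2P,\qquad\|v\|_r^2\le\chi\eta_gP. \tag{10}$$

**Step 1: the angle between primal and dual motion.** Because $\psi$ is 1-strongly convex and $\chi$-smooth,
$$(1+\chi)\langle v_t,d_t\rangle\ge\|v_t\|^2+\chi\|d_t\|^2$$
(Nesterov, 2004, Theorem 2.1.12). Summing with weights $r^t$ gives
$$\langle v,d\rangle_r\ge\frac{2\sqrt\chi}{1+\chi}\|v\|_r\|d\|_r=\sin(\pi\gamma_\chi)\,\|v\|_r\|d\|_r .$$
So the angle between $\hat v$ and $\hat d$, in $L^2$ viewed as a real Hilbert space, is at most $\pi/2-\pi\gamma_\chi$.

Let $k*d$ be the convolution whose generating function is $(1-z)^{-\gamma}\hat d$. By (9), $-\eta_g\langle g,k*d\rangle_r$ is the inner product of $U\hat v$ and $\hat d$, where
$$U(z)=e^{2i\gamma\arg(1-z)}.$$
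We have $|U|=1$ and $|\arg U|\le\pi\gamma$. Thus $U\hat v$ has the same norm as $\hat v$ and makes an angle of at most $\pi\gamma$ with it. The triangle inequality for angles yields
$$\langle g,k*d\rangle_r\le-cP. \tag{11}$$
This also holds, trivially, when $v=0$.

**Step 2: motion implies descent.** For $t<N$ and any $u$, convexity and smoothness give
$$f(x_{t+1})-f(u)\le\langle g_t,x_{t+1}-u\rangle+L\|d_t\|^2. \tag{12}$$
The coefficients $k_m$ decrease from $k_0=1$. Summation by parts therefore gives $(k*d)_t=x_{t+1}-u_t$, where
$$u_t=k_tx_0+\sum_{s=1}^t(k_{t-s}-k_{t-s+1})\,x_s$$
is a convex combination. Use $u=u_t$ in (12) and apply Jensen's inequality:
$$\phi_{t+1}-k_t\phi_0-\sum_{s=1}^t(k_{t-s}-k_{t-s+1})\phi_s\le\langle g_t,(k*d)_t\rangle+L\|d_t\|^2 .$$
Multiply by $r^t$ and sum over $t<N$. Since $\phi_s\ge0$ and
$$\sum_{t\ge0}r^tk_t=n^\gamma,\qquad\sum_{m\ge0}r^{m+1}(k_m-k_{m+1})=1-n^{\gamma-1},$$
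the left side is at least $n^\gamma(\bar\phi-\phi_0)$. By (10) and (11), the right side is at most $-cP/2$. Hence
$$\frac c2\,n^{-\gamma}P\le\phi_0-\bar\phi. \tag{13}$$

**Step 3: little motion implies small error.** Let $y_t=x_{t+1}-x^*$, so that $\hat y=(x_0-x^*+\hat d)/(1-z)$. Taking $u=x^*$ in (12) gives
$$n\bar\phi\le\langle g,y\rangle_r+\frac c2P .$$
For $z=\sqrt r\,e^{i\varphi}$ with $|\varphi|\le\pi$, we have $|1-z|^2\ge(n^{-2}+\varphi^2)/4$. As $\gamma<1/2$, the function $|1-z|^{\gamma-1}$ has supremum at most $Cn^{1-\gamma}$ and $L^2$ norm at most $Cn^{1/2-\gamma}$. Equation (9) and the Cauchy–Schwarz inequality give
$$\langle g,y\rangle_r\le Cn^{1-\gamma}P+Cn^{1/2-\gamma}\|x_0-x^*\|\,\frac{\|v\|_r}{\eta_g}.$$
Divide by $n$, and use (10) and Young's inequality. This gives
$$\bar\phi\le Cn^{-\gamma}P+\frac{CL\|x_0-x^*\|^2}{n^{1+\gamma}} .$$
By (13) and $\|x_0-x^*\|^2\le2\phi_0/\lambda$, there is a constant $C_1\ge1$ such that
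$$\bar\phi\le C_1(\phi_0-\bar\phi)+\frac{C_1L}{\lambda n^{1+\gamma}}\,\phi_0. \tag{14}$$

**Step 4: parameters.** Set
$$\delta=\frac1{4(1+C_1)},\qquad R=\Big\lceil\frac{2\ln T}\delta\Big\rceil,\qquad n=\frac T{2R\ln(1/\delta)},$$
$$N=\lceil n\ln(1/\delta)\rceil,\qquad\lambda=\frac{2C_1L}{n^{1+\gamma}} .$$
For $T\ge T_0(\chi,\gamma)$, we have $n\ge2$, $\lambda\le L/\chi$ and $R(N+1)\le T$.

Inequality (14) now gives $\bar\phi\le(1-2\delta)\phi_0$. Since $r^N\le\delta$,
$$\min_{1\le t\le N}\phi_t\le\frac{\bar\phi}{1-r^N}\le(1-\delta)\phi_0 .$$
Each stage therefore contracts the gap of $f$ by the factor $1-\delta$. The initial gap is at most
$$F(w_0)-F(w^*)\le\frac L2\|w_0-w^*\|^2\le LD .$$
Finally, $F\le f$ and $f(x^*)\le F(w^*)+\lambda D$. Hence
$$F(\hat w)-F(w^*)\le(1-\delta)^RLD+\lambda D\le\frac{LD}{T^2}+CLD\Big(\frac{\log T}T\Big)^{1+\gamma}.$$
The second term dominates, which proves the theorem. ∎

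## E Limitations

The lower bound concerns a fixed mirror map in high dimension. It does not cover the time-varying quadratic maps of FedDuAdagrad and FedDuAdam, and it does not settle the entropy on the simplex. Its constants are large: $\varepsilon_b<1$ first holds at $b=18$, which requires $\chi$ of about $6\cdot10^8$.

The two sides of Corollary 6 have the same limit but approach it at different speeds, so the exact value of $\alpha(\chi)$ remains open. Theorem 5 assumes one local step and full participation, and Algorithm 1 stores the updates of a whole stage. We have not evaluated it experimentally.
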